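# Proximal Methods for Geodesically Convex Optimization, With and Without an Inner Product

Claude

*Autonomous unpublished manuscript*

**Abstract.** Using the quasilinearized inner product, Shu, Jiang, Shi and Wang showed that $t$ proximal steps of size $\eta$ minimize a geodesically convex function on a Hadamard manifold to accuracy $R^2/(\eta t)$, where $R$ is the initial distance to a minimizer. The best earlier bound we know of, due to Bačák, is $R^2/(2\eta t)$.

In this work, we sharpen this theorem to its limit and then remove the inner product from it. On Hadamard manifolds the rate is $R^2/(4\eta t)$, and no proximal algorithm, even a randomized one, has a better curvature-free constant. On every metric space with a conical choice of geodesics, including all normed spaces and Busemann convex Finsler manifolds, an anchored iteration achieves $R^2/(\eta(t+3))$. The anchor cannot be dropped. The plain iteration has worst-case rate $\Theta(t^{-1/3})$ on this class, and it has rate $O(1/t)$ on $\ell_2(E)$ only if $E$ is an inner product space.

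## 1 Introduction

Geodesic convexity ($g$-convexity) brings global guarantees to problems without a linear structure. We consider
$$\min_{x\in X}f(x),$$
where $X$ is a geodesic metric space and $f$ is convex along geodesics. On Hadamard manifolds, the rates of Zhang and Sra [2] depend on a curvature lower bound and on the size of the domain. Shu, Jiang, Shi and Wang avoid both by taking implicit steps.

**Proposition 1 (Theorem 1 in Shu et al. [1]).** *Let $f$ be differentiable and $g$-convex on a Hadamard manifold, with a minimizer $x^*$. If $x_t$ minimizes $f+d^2(x_{t-1},\cdot)/(2\eta)$ for each $t\ge1$, then*
$$f(x_t)-f(x^*)\le \frac{R^2}{\eta t},\qquad R:=d(x_0,x^*).$$

No geometric constant appears in this bound. It has, however, two limitations:

- It has no matching lower bound. In Euclidean space, extrapolating between proximal steps gives the rate $O(t^{-2})$ [8].
- Its proof rests on the quasilinearized inner product. The Cauchy–Schwarz inequality for that product characterizes CAT(0) spaces [5], so the argument excludes even non-Euclidean norms.

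The second restriction matters already for positive definite matrices.

**Example 1.** Each unitarily invariant norm gives a distance $d(A,B)=\|\log(A^{-1/2}BA^{-1/2})\|$ on the positive definite cone. All these distances share the geodesics $A^{1/2}(A^{-1/2}BA^{-1/2})^\beta A^{1/2}$ and are convex along them [16]. They therefore share the same $g$-convex functions. Proposition 1 covers the Frobenius norm, but not the trace norm or the operator norm (Thompson's metric).

This leads to the following question.

> *What is the best curvature-free rate of any proximal method on Hadamard manifolds, and does the bound of Proposition 1 survive without an inner product?* **(Q)**

We answer both parts of **(Q)**; see Table 1. Over Hadamard manifolds:

- The plain iteration has error at most $R^2/(4\eta t)$ (Theorem 2).
- This is the exact minimax value. Extrapolation, randomization and derivatives of any order do not improve it (Theorem 3).

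Over conical spaces, which include Hadamard spaces, normed spaces and Example 1:

- One geodesic interpolation before each proximal step gives $R^2/(\eta(t+3))$, without smoothness or knowledge of $R$ (Theorem 1). Among deterministic methods, this is optimal within a factor $e$ (Proposition 2).
- The plain iteration has the sharp rate $t^{-1/3}$ (Theorem 4). Among normed spaces and Busemann convex Finsler manifolds, a dimension-free $1/t$ rate for it forces an inner product (Theorem 5 and Corollary 1).

| | Space | Iteration | Upper bound | Sharpness |
|---|---|---|---|---|
| Taylor et al. [9] | Euclidean | plain | $R^2/(4\eta t)$ | exact for this iteration |
| Bačák [3]; Bento et al. [4] | Hadamard | plain | $R^2/(2\eta t)$ | – |
| Shu et al. [1] | Hadamard | plain | $R^2/(\eta t)$ | – |
| **Theorems 2, 3** | Hadamard | plain | $R^2/(4\eta t)$ | **exact over all methods** |
| **Theorem 1** | **conical** | anchored | $R^2/(\eta(t+3))$ | optimal order over all methods |
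| **Theorem 4** | **conical** | plain | $3R^2/(8\eta t^{1/3})$ | optimal order for this iteration |

*Table 1. Bounds that require neither a curvature lower bound nor a bounded domain.*

### 1.1 Prior Arts

Güler [7] proved the bound $R^2/(2\eta t)$ in Hilbert space. Taylor, Hendrickx and Glineur [9] found the exact Euclidean constant $1/4$ by semidefinite programming. Ferreira and Oliveira [6] brought the method to Hadamard manifolds, and Güler's bound was extended in [3, 4]. Inexact and accelerated variants under curvature bounds appear in [10, 11]. Our potential for Theorem 2 discretizes a known estimate for metric gradient flows; see [23].

Hamilton and Moitra [12] and Criscitiello and Boumal [13] showed that negative curvature obstructs the acceleration of gradient methods. Lower bounds of the right order for subgradient oracles were recently obtained in [14]. From [12, 13] we borrow the idea that strong convexity can absorb the exponentially small differences between distant candidate minimizers. To our knowledge, the exact minimax value for the proximal oracle had not been determined.

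Anchoring goes back to Halpern [17], and in Hilbert space our anchored iteration is the regularization method of Xu [18]. The usual analysis needs a nonexpansive proximal map, which is unavailable here. We instead derive a Frank–Wolfe recursion, in the spirit of contracting-point methods [19] and of the link between weight decay and Frank–Wolfe steps [20].

The upper bound in Theorem 4 adapts an argument of DeVore and Temlyakov [21] for greedy approximation. Proposition 2 uses a resisting oracle of the classical type; see [22]. A precursor of Theorem 5 is the result of Ohta and Sturm [24] that heat flow on a non-Euclidean normed space is not a Wasserstein contraction.

Section 2 sets up the geometry. Section 3 contains the rates and the lower bounds. Section 4 discusses the implementation of the proximal step.

## 2 Conical Spaces

### 2.1 Conical spaces and notations

**Definition 1 (see [15]).** A *conical space* is a metric space $(X,d)$ with a chosen constant-speed minimizing geodesic $[0,1]\ni\beta\mapsto x\#_\beta y$ from each $x$ to each $y$, such that
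$$d(x\#_\beta y,\ x'\#_\beta y')\le(1-\beta)\,d(x,x')+\beta\, d(y,y').\tag{1}$$

Normed spaces, with straight segments, are conical. So are Busemann convex spaces, in which (1) holds for all geodesics. These include CAT(0) spaces and hence Hadamard manifolds. Finsler manifolds are taken to be smooth, complete and reversible, with strictly convex norms. Products carry the $\ell_2$ product metric.

### 2.2 Convexity over conical spaces

**Definition 2.** A function $f:X\to(-\infty,\infty]$, not identically $\infty$, is *$g$-convex* if $f(x\#_\beta y)\le(1-\beta)f(x)+\beta f(y)$ for all $x,y$ and $\beta\in(0,1)$.

We write
$$\mathrm{Prox}_\eta(y)=\arg\min_z\Big\{f(z)+\frac{d^2(y,z)}{2\eta}\Big\}.$$
Our upper bounds hold for any choice of minimizer. Existence is discussed in Section 4.

**Lemma 1.** *Let $f$ be $g$-convex on a conical space, let $x^+\in\mathrm{Prox}_\eta(y)$, and put $s=d(y,x^+)/\eta$. For every $z$,*
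$$f(x^+)-f(z)\le s\,\big(d(y,z)-\eta s\big).\tag{2}$$
*In particular,*
$$f(x^+)-f(z)\le \frac{d^2(y,z)}{4\eta},\qquad f(x^+)-f(z)\le s\,d(x^+,z),\qquad f(x^+)+\eta s^2\le f(y).\tag{3}$$

*Proof.* Let $\ell=\eta s$. By (1), $d(y,x^+\#_\tau z)\le \ell+\tau(d(y,z)-\ell)$. Minimality of $x^+$ gives
$$f(x^+)+\frac{\ell^2}{2\eta}\le(1-\tau)f(x^+)+\tau f(z)+\frac{\big(\ell+\tau(d(y,z)-\ell)\big)^2}{2\eta}.$$
Cancel the common terms, divide by $\tau$, and let $\tau\downarrow0$ to get (2). The inequalities in (3) follow by maximizing over $s$, by the triangle inequality, and by taking $z=y$, respectively. ∎

In CAT(0) spaces there is also the following standard inequality, which underlies [1, 3].

**Lemma 2.** *If $X$ is moreover CAT(0), then*
$$d^2(x^+,z)+2\eta\big(f(x^+)-f(z)\big)+\eta^2s^2\le d^2(y,z).$$

*Proof.* Repeat the previous proof with the CAT(0) inequality
$$d^2(y,x^+\#_\tau z)\le(1-\tau)\ell^2+\tau d^2(y,z)-\tau(1-\tau)d^2(x^+,z).\qquad∎$$

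## 3 Proximal Methods for Convex Optimization over Conical Spaces

Fix step sizes $\eta_t>0$ and let $S_t=\eta_1+\dots+\eta_t$. The *plain* iteration is $x_t\in\mathrm{Prox}_{\eta_t}(x_{t-1})$. The *anchored* iteration first moves toward the starting point:
$$y_t=x_{t-1}\#_{\beta_t}x_0,\qquad x_t\in\mathrm{Prox}_{\eta_t}(y_t),\qquad \beta_t=\frac{2\eta_t}{T_t+\eta_t},\quad T_t=S_t+3\eta_1.\tag{4}$$
For constant steps, $\beta_t=2/(t+4)$.

**Theorem 1.** *Let $f$ be $g$-convex on a conical space. For all $z\in X$ and $t\ge1$, the anchored iteration satisfies*
$$f(x_t)-f(z)\le\frac{d^2(x_0,z)}{S_t+3\eta_1}.$$
*With constant steps and $z=x^*$, the bound is $R^2/(\eta(t+3))$.*

*Proof.* Assume $f(z)<\infty$, and write $\delta_t=f(x_t)-f(z)$ and $R=d(x_0,z)$. Since $y_1=x_0$, (3) gives $\delta_1\le R^2/(4\eta_1)=R^2/T_1$.

For $t\ge2$, let $z_t=x_{t-1}\#_{\beta_t}z$. By (1), $d(y_t,z_t)\le\beta_tR$, however far $x_{t-1}$ is from $z$. Applying (3) at $z_t$, and then convexity, gives
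$$\delta_t\le(1-\beta_t)\delta_{t-1}+\frac{\beta_t^2R^2}{4\eta_t}.\tag{5}$$
Since $1-\beta_t=T_{t-1}/(T_t+\eta_t)$, induction yields
$$\delta_t\le R^2\,\frac{T_t+2\eta_t}{(T_t+\eta_t)^2}\le\frac{R^2}{T_t}.\qquad∎$$

### 3.1 The exact rate over Hadamard manifolds

**Theorem 2.** *Let $f$ be $g$-convex on a CAT(0) space. For all $z\in X$ and $t\ge1$, the plain iteration satisfies*
$$f(x_t)-f(z)\le\frac{d^2(x_0,z)}{4S_t}.$$

*Proof.* Assume $f(z)<\infty$. Put $r_k=d(x_k,z)$, $\delta_k=f(x_k)-f(z)$, $s_k=d(x_{k-1},x_k)/\eta_k$, and
$$\Phi_k=r_k^2+2S_k\delta_k+S_k^2s_k^2.$$
Lemma 2 gives $\Phi_1\le r_0^2$. For $k\ge2$, (3) gives
$$\eta_ks_k^2\le\delta_{k-1}-\delta_k\le s_{k-1}\eta_ks_k,$$
so $s_k\le s_{k-1}$. Together with Lemma 2, this shows
$$\Phi_k=\big(r_k^2+2\eta_k\delta_k+\eta_k^2s_k^2\big)+2S_{k-1}\big(\delta_k+\eta_ks_k^2\big)+S_{k-1}^2s_k^2\le\Phi_{k-1}.$$
Finally, $r_t^2+S_t^2s_t^2\ge2S_ts_tr_t\ge2S_t\delta_t$ by (3). Hence $4S_t\delta_t\le\Phi_t\le r_0^2$. ∎

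We now show that no method does better. A *query* consists of a point $y$ and a step size $\eta\ge0$. Its answer is $x^+=\mathrm{Prox}_\eta(y)$, with $x^+=y$ if $\eta=0$, together with the values and all derivatives of $f$ at $y$ and $x^+$.

**Theorem 3.** *Let $N\ge1$, $S,R>0$ and $\varepsilon\in(0,1)$. There are a hyperbolic plane of constant curvature, a point $x_0$, and a finite family of smooth $g$-convex functions, each with a minimizer within distance $R$ of $x_0$, with the following property.*

*Suppose a randomized algorithm makes $N$ adaptive queries whose step sizes sum to at most $S$, and then outputs any point $\hat x$. Then for some $f$ in the family,*
$$\mathbb E f(\hat x)-\min f\ge(1-\varepsilon)\frac{R^2}{4S}.$$

Taking $N=t$ and $S=\eta t$, the minimax error over Hadamard manifolds is exactly $R^2/(4\eta t)$. The curvature in Theorem 3 depends on $N$, $R$ and $\varepsilon$, so this is consistent with acceleration under a fixed curvature bound [11].

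*Proof.* Multiplying distances by $\lambda$ and $f$ by $\gamma$ turns a step $\eta$ into $\lambda^2\eta/\gamma$. It preserves the ratio of the error to $R^2/S$. We may therefore work in curvature $-1$ with one convenient pair $(R,S)$.

Fix integers $m>6N+2$ and $B>N+1$. Let $h$ be large, and take $R=mh+1$ and $S=mh/2$. Asymptotic notation refers to $h\to\infty$ with $m,B$ fixed.

**The functions.** We use the upper half-plane model. For real $\xi$, set
$$G^\xi(x)=\log\frac{|x-\xi|^2+1}{2\operatorname{Im}x}=\log\cosh d(x,\xi+i).$$
Since $\mathrm{Hess}\cosh d=(\cosh d)\,g$, we have
$$\mathrm{Hess}\,G^\xi=g-dG^\xi\otimes dG^\xi,\qquad\|dG^\xi\|\le1.\tag{6}$$

For a label sequence $a\in\{1,\dots,B\}^m$, define
$$\rho_j=e^{(m-j)h},\qquad \xi_0=0,\qquad\xi_j=\xi_{j-1}+3a_j\rho_j,\qquad D_j=\{x:|x-\xi_j|\le\rho_j\}.$$
Given $a_1,\dots,a_{j-1}$, the $B$ candidates for $D_j$ are disjoint. For large $h$, we have $D_{j+1}\subset\{|x-\xi_j|\le\rho_j/4\}$, and hence $|\xi_l-\xi_j|\le\rho_j/4$ for $l\ge j$.

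Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Put
$$\xi(x)=\sum_{j=0}^{m-1}(\xi_{j+1}-\xi_j)\,\chi\Big(\frac{|x-\xi_j|}{\rho_j}\Big),\qquad G_a(x)=G^{\xi(x)}(x)\ge0,\qquad f_a=\phi\circ G_a.$$
Here $\phi$ is determined by
$$\phi(0)=0,\qquad\phi'(0)=1,\qquad\frac{\phi''}{\phi'}=\frac{\vartheta}{h^2},\qquad\vartheta(\tau)=\frac1{1+e^{\tau-mh}}.$$
As $\int_0^\infty\vartheta\le mh+1$, we have $1\le\phi'\le1+o(1)$ on $[0,\infty)$. The nonnegative function $f_a$ vanishes at $\xi_m+i$, which is within distance $mh+1$ of $x_0:=i\rho_0$.

**Convexity.** Outside the disjoint half-annuli $\Omega_j=\{\rho_j/2\le|x-\xi_j|\le\rho_j\}$, $0\le j<m$, the map $\xi(\cdot)$ is locally constant. There $G_a$ satisfies (6).

Near $\Omega_j$, use the isometric coordinate $w=(x-\xi_j)/\rho_j$. Then
$$G_a-G^{\xi_j}=\log\frac{\big|w-3a_{j+1}e^{-h}\chi(|w|)\big|^2+\rho_j^{-2}}{|w|^2+\rho_j^{-2}}.$$
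On $1/2\le|w|\le1$, the first and second Euclidean derivatives of this difference are uniformly $O(e^{-h})$. The Christoffel symbols are $O(1/\operatorname{Im}w)$. Its Riemannian gradient and Hessian therefore have norm $O(e^{-h}\operatorname{Im}w)$.

On $\Omega_j$ we also have $e^{G_a}\le3e^{mh}/\operatorname{Im}w$, so $\operatorname{Im}w\le4\vartheta(G_a)$. Thus $G_a$ satisfies (6) everywhere up to errors $O(e^{-h})\vartheta(G_a)$. Consequently,
$$\mathrm{Hess}f_a=\phi'\big(\mathrm{Hess}\,G_a+h^{-2}\vartheta\,dG_a\otimes dG_a\big)\succeq\phi'\vartheta\,\big(h^{-2}-O(e^{-h})\big)g\succ0.$$
Moreover, all $f_a$ are $\Lambda$-Lipschitz with $\Lambda=1+o(1)$. By (3), a proximal step moves by at most $\Lambda\eta$.

**Locality.** For $1\le n\le m$, we claim:

1. The set $D_n$ and the restriction of $f_a$ to its complement depend only on $a_1,\dots,a_n$.
2. If $y\notin D_n$ and $n<n'\le m$, then $d(y,D_{n'})\ge(n'-n)h-1$.
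3. If $x\notin D_n$, then $f_a(x)\ge(m-n)h-1$.

Claim 1 holds because the terms $j\ge n$ of $\xi(\cdot)$ vanish outside $D_n$.

For Claim 2, the function $\log|\cdot-\xi_m|$ is $1$-Lipschitz. It is at least $\log(3\rho_n/4)$ at $y$, and at most $\log(5\rho_{n'}/4)$ on $D_{n'}$.

For Claim 3, take the least $j\ge0$ with $x\notin D_{j+1}$. If $|x-\xi_j|\le\rho_j/2$, then $\xi(x)=\xi_{j+1}$. Otherwise $|x-\xi(x)|\ge\rho_j/4$. In both cases $|x-\xi(x)|\ge\rho_{j+1}\ge\rho_n$. Since $\operatorname{Im}x\le|x-\xi(x)|$, we get $f_a(x)\ge G_a(x)\ge\log(\rho_n/2)$.

**The algorithm's progress.** Draw $a$ uniformly and condition on the algorithm's random seed. Let the queries be $(y_k,\eta_k)$, and put $y_{N+1}=\hat x$. Define
$$n_0=0,\qquad n_k=n_{k-1}+2+\lceil\Lambda\eta_k/h\rceil.$$
Then $n_N\le3N+\Lambda m/2<m$ for large $h$. With the $k$-th answer, we also reveal $a_1,\dots,a_{n_k}$.

Call $y_k$ *lucky* if $y_k\in D_{n_{k-1}+1}$. If a query point $y_k$ is not lucky, Claim 2 shows that the closed ball of radius $\Lambda\eta_k$ around it misses $D_{n_k}$. By Claim 1, the answer is then determined by the revealed labels.

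Hence, until the first lucky point, the unrevealed labels remain independent and uniform given the history. By disjointness of the candidates, each $y_k$ is the first lucky point with probability at most $1/B$. If no point is lucky, Claim 3 applies to $\hat x$ with $n=n_N+1$. Therefore
$$\mathbb Ef_a(\hat x)\ge\Big(1-\frac{N+1}B\Big)\Big(\frac m2-3N-1-o(1)\Big)h,\qquad\text{while}\qquad\frac{R^2}{4S}=\Big(\frac m2+o(1)\Big)h.$$
Choose $m$ and $B$ large, and then $h$ large. Some $a$ does at least as badly as the average. ∎

On conical spaces, deterministic methods cannot attain the constant $1/4$ once $t\ge2$.

**Proposition 2.** *Suppose a deterministic method on $\ell_\infty^{t+1}$ makes $t$ queries of step size $\eta$, each answered by a proximal point and its value. There are a convex $f$ with a minimizer of norm $R$, and valid answers, for which its output satisfies*
$$f(\hat x)-\min f\ge\frac{t^t}{(t+1)^{t+1}}\frac{R^2}\eta\ge\frac{R^2}{e\,\eta(t+1)}.$$

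*Proof.* Scale so that $R=\eta=1$. Let $c=1/(t+1)$ and $q=1-c$. At the $k$-th query $y$, choose an unused coordinate $i_k$ maximizing $b=|y_{i_k}|$, and a sign $\sigma_k$ with $\sigma_ky_{i_k}=b$. Put
$$f_k(x)=\max\Big\{0,\ \max_{j\le k}cq^{j-1}(1+\sigma_jx_{i_j})\Big\}.$$

Take a proximal point $x$ of $f_k$ at $y$. Its distance $\ell$ from $y$ is at most $c$, by (3). Since $f_k$ ignores the remaining unused coordinates, we may arrange $|x_i|\le(b-\ell)_+$ for all of them. Every later piece then has value at $x$ at most
$$cq^k\big(1+(b-\ell)_+\big)\le cq^{k-1}(1+b-\ell)\le f_k(x).$$
So the final function $f=f_{t+1}\ge f_k$ agrees with $f_k$ at $x$, and $x$ is a valid answer for $f$.

Choose the last sign to agree with the last unused coordinate of $\hat x$. Then $f(\hat x)\ge cq^t$, while $f$ vanishes at the point with coordinates $x_{i_j}=-\sigma_j$. ∎

### 3.2 The plain iteration without an inner product

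In this subsection the step size is constant. Replacing $f$ by $\eta f$, we take $\eta=1$ in the proofs. Our examples come from a lemma that makes the plain iteration follow a given polygon.

**Lemma 3.** *Let $x^*,p_0,p_1,\dots$ be points of a normed space, with $L_k=\|p_{k-1}-p_k\|>0$. Let $\psi_k$ be norm-one functionals with $\psi_k(p_{k-1}-p_k)=L_k$. Let $n_k$ be positive integers such that $s_k=L_k/n_k$ is nonincreasing and $\delta_k=\sum_{j>k}s_jL_j$ is finite. Suppose that*
$$s_k\psi_k(p_k-p_j)\ge\delta_k-\delta_j\quad(j>k\ge1),\qquad s_k\psi_k(p_k-x^*)\ge\delta_k\quad(k\ge1).\tag{7}$$

*Then there is a convex Lipschitz $f$, affine on each edge, with $\min f=f(x^*)=0$ and $f(p_k)=\delta_k$. Crossing each edge $[p_{k-1},p_k]$ in $n_k$ equal steps is a plain iteration for $f$ with $\eta=1$. It is the only one from $p_0$ if each $\psi_k$ equals $1$ at only one unit vector.*

*Proof.* Let $\varphi_k=\delta_k+s_k\psi_k(\cdot-p_k)$ and $f=\max\{0,\sup_{k\ge1}\varphi_k\}$. By (7), $\varphi_k(x^*)\le0$ and $\varphi_k(p_j)\le\delta_j$ for $j>k$. For $j\le k$,
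$$\varphi_k(p_j)\le\delta_k+s_k\sum_{j<l\le k}L_l\le\delta_j,$$
with equality for $j=k-1$ and $j=k$. Thus $f$ is finite and $s_1$-Lipschitz, and takes the stated values. By convexity, $f=\varphi_k$ on the $k$-th edge.

The minimizers of $\varphi_k+\frac12\|\cdot-x\|^2$ are the points $x-s_ku$ with $\|u\|=\psi_k(u)=1$. If $x,x^+$ are consecutive points on the $k$-th edge, then $x^+$ is such a minimizer. Since $f\ge\varphi_k$ with equality at $x^+$, we get $x^+\in\mathrm{Prox}_1(x)$. Any other proximal point must be such a minimizer too, which gives uniqueness. ∎

**Theorem 4.** *Let $f$ be $g$-convex on a conical space, with a minimizer $x^*$ and $R=d(x_0,x^*)$. The plain iteration satisfies*
$$f(x_t)-f(x^*)\le\frac{3R^2}{8\eta\,t^{1/3}}.$$
*Conversely, there is a convex Lipschitz instance on $\ell_1$, with $R>0$ and uniquely determined iterates, whose error is at least $R^2/(11\eta t^{1/3})$ for every $t\ge1$.*

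*Proof.* **Upper bound.** Let $\delta_k=f(x_k)-f(x^*)$ and $\ell_k=d(x_{k-1},x_k)$. Put $r_k=R+\sum_{j\le k}\ell_j$, so that $r_k\ge d(x_k,x^*)$. We may assume $\delta_t>0$. Lemma 1 gives $\delta_k\le\ell_k(r_{k-1}-\ell_k)$ and $\delta_k+\ell_k^2\le\delta_{k-1}$. For $k\ge2$, therefore,
$$\delta_kr_k=\delta_kr_{k-1}+\delta_k\ell_k\le(\delta_k+\ell_k^2)r_{k-1}\le\delta_{k-1}r_{k-1}.$$
It follows that
$$\delta_kr_k\le\delta_1r_1\le\ell_1(R^2-\ell_1^2)\le C:=\frac{2R^3}{3\sqrt3}.$$
For $2\le k\le t$ we obtain $\ell_k\ge\delta_k/r_{k-1}\ge\delta_k\delta_{k-1}/C$, and so
$$\delta_k^{-3}-\delta_{k-1}^{-3}\ge\frac{3(\delta_{k-1}-\delta_k)}{\delta_k^2\delta_{k-1}^2}\ge\frac3{C^2}=\frac{81}{4R^6}.$$
Also $\delta_1^{-3}\ge64/R^6$ by (3). Summing gives $\delta_t^3\le4R^6/(81t)$, and $4/81<(3/8)^3$.

**Lower bound.** Let $e_0,e_1,\dots$ be the standard basis of $\ell_1$. Take
$$L_k=k^{-2/3},\qquad n_k=1,\qquad p_k=-\sum_{j=1}^kL_je_j,\qquad x^*=-5e_0.$$
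Then $R=5$ and $3(k+1)^{-1/3}\le\delta_k\le3k^{-1/3}$ for $k\ge1$. Define
$$\psi_k(e_k)=1,\qquad\psi_k(e_j)=-\theta_k\ \ (1\le j<k),\qquad\psi_k(e_j)=\theta_k\ \ (j=0\text{ or }j>k),$$
where $\theta_k<1$ is close to $1$.

The first condition in (7) holds once $\theta_kL_k\ge L_{k+1}$. The second holds because, for $\theta_k$ close enough to $1$,
$$\psi_k(p_k-x^*)=\theta_k\Big(5+\sum_{j<k}L_j\Big)-L_k\ge\theta_k(2+3k^{1/3})-1\ge3k^{1/3}.$$
The only unit vector at which $\psi_k=1$ is $e_k$. Lemma 3 now gives $x_t=p_t$ and $f(x_t)\ge3(2t)^{-1/3}\ge R^2/(11t^{1/3})$. ∎

Every failure of the parallelogram law, however small, causes a polynomial slowdown. Write $\ell_2(E)$ for the space of square-summable sequences in a normed space $E$.

**Theorem 5.** *If $E$ is an inner product space, Theorem 2 applies to $\ell_2(E)$. Otherwise, there are a convex Lipschitz $f$ on $\ell_2(E)$ with $\min f=f(0)=0$, constants $c>0$ and $\alpha<1$, and an unbounded plain iteration with*
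$$f(x_t)\ge c\,t^{-\alpha}\qquad(t\ge1).$$
*If $E$ is strictly convex, this iteration is uniquely determined by $x_0$.*

*Proof.* Inner product spaces are CAT(0), which proves the first statement. Suppose now that $E$ is not one.

**A defect in the norm.** By Hahn–Banach, choose $J:E\to E^*$ with $\|Jx\|=\|x\|$, $\langle Jx,x\rangle=\|x\|^2$ and $J(rx)=rJx$ for all real $r$. On products, $J$ acts coordinatewise.

Suppose $\langle J(u+b)+J(u-b),u\rangle=2\|u\|^2$ held for all $u,b$. Adding the same identity with $u$ and $b$ exchanged would give the parallelogram law. By the Jordan–von Neumann theorem, there are therefore $u,b$ with
$$\|u\|=1,\qquad\kappa:=\tfrac12\langle J(u+b)+J(u-b),u\rangle\ne1.$$

**A closed path.** We build a path that travels out along $u$ and back, zigzagging on one leg. Let $M$ be a large even integer and $\tau(n)=(M-|n|)_+$ for $n\in\mathbb Z$. The difference $\sigma(n)=\tau(n-1)-\tau(n)$ equals $-1$ on $(-M,0]$, equals $1$ on $(0,M]$, and vanishes elsewhere.

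Let $I=(0,M]$ if $\kappa>1$, and $I=(-M,0]$ if $\kappa<1$. Let $\zeta$ be the indicator of the odd integers in $I$. For $\Gamma>0$, define points of $E^2$ by
$$w(n)=\big(\tau(n)u+\zeta(n)b,\ \Gamma\tau(n)u\big),\qquad v(n)=w(n-1)-w(n).$$
We claim that $\Gamma$ and $M$ can be chosen so that
$$F(j):=\sum_n\langle Jv(n),\,w(n)-w(n+j)\rangle>0\qquad\text{for all }j\ge1.\tag{8}$$

Put $\Delta_j(n)=\tau(n)-\tau(n+j)$ and
$$Q(j)=\sum_n\sigma(n)\Delta_j(n),\qquad P(j)=\sum_{n=1}^M\Delta_j(n).$$
The second component contributes $\Gamma^2Q(j)$ to $F(j)$. In the first component, the multiples of $b$ in $w(n)-w(n+j)$ contribute $O(M)$.

The coefficient of $\Delta_j(n)$ in the first component is $\sigma(n)$ off $I$. On $I$, it alternates between two values with mean $\kappa\sigma(n)$. Since $|\Delta_j(n+1)-\Delta_j(n)|\le2$, pairing consecutive terms and replacing these values by their mean costs another $O(M)$. For either choice of $I$, we obtain
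$$F(j)\ge A\,Q(j)+|\kappa-1|\,P(j)-CM,\qquad A=\Gamma^2+\min\{1,\kappa\},\tag{9}$$
where $C>0$ depends only on $\|b\|$. Choose $\Gamma$ so that $A\ge C+1$.

We need three estimates. First,
$$P(j)=\sum_{n=1}^M\min\{j,M-n\}\ge\min\{j,M\}\frac{M-1}2.$$
Second, for every $j\ge1$,
$$Q(j)=-M+\sum_{n=1}^M\big(\tau(j+1-n)-\tau(j+n)\big)\ge-M.$$
Third, for $1\le j\le M/3$,
$$Q(j)=\sum_{l=1}^j\sum_n\sigma(n)\sigma(n+l)=\sum_{l=1}^j(2M-3l)\ge M.$$

By (9), $F(j)\ge M$ for $j\le M/3$. For $j>M/3$,
$$F(j)\ge|\kappa-1|\frac{M(M-1)}6-(A+C)M,$$
which is positive for large $M$. This proves (8).

**An expanding polygon.** Identify $\ell_2(E)$ with $\ell_2(\mathbb Z;E^2)$. For $\lambda>1$, let $p_k$ have $l$-th coordinate $\lambda^lw(k-l)$. Then $\|p_k\|=\lambda^k\|p_0\|\to\infty$, and $L_k=\lambda^kL$ for some $L>0$. With $\psi_k=J(p_{k-1}-p_k)/L_k$,
$$\psi_k(p_k-p_{k+j})=\frac{L_k}{L^2}\sum_n\lambda^{-2n}\langle Jv(n),\,w(n)-w(n+j)\rangle.$$
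For $j\ge2M$ this expression equals $\psi_k(p_k)$, so only finitely many distinct sums occur. By (8), they are all positive when $\lambda$ is close to $1$. Fix such a $\lambda$. Then there is $\gamma>0$ with
$$\psi_k(p_k-p_j)\ge\gamma L_k\quad(j>k),\qquad\psi_k(p_k)\ge\gamma L_k.$$

Take $n_k=K^k$, with the integer $K$ so large that $q=\lambda^2/K\le\gamma/(1+\gamma)$. Then $s_k$ decreases, $s_kL_k=L^2q^k$, and
$$\delta_k=s_kL_k\frac q{1-q}\le\gamma s_kL_k.$$
So (7) holds with $x^*=0$, and Lemma 3 applies.

If step $t$ is taken along the $k$-th edge, then $t\ge K^{k-1}$ and
$$f(x_t)\ge\delta_k=\delta_1q^{k-1}\ge\delta_1t^{-\alpha},\qquad\alpha=1-\frac{2\log\lambda}{\log K}\in(0,1).$$
If $E$ is strictly convex, so is $\ell_2(E)$, and Lemma 3 gives uniqueness. ∎

This yields a converse to Proposition 1.

**Corollary 1.** *A Busemann convex Finsler manifold $\mathcal M$ is a Hadamard manifold if and only if there is a constant $C$ such that the plain iteration satisfies $f(x_t)-f(x^*)\le CR^2/(\eta t)$ on every power $\mathcal M^n$, for all $\eta$, $t$, $x_0$ and all lower semicontinuous $g$-convex $f$ with a minimizer $x^*$.*

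*Proof.* Products of Hadamard manifolds are Hadamard, so Theorem 2 gives one direction. A Busemann convex Riemannian manifold is Hadamard. It remains to rule out the bound when some tangent space $E=T_o\mathcal M$ is not Euclidean.

Given $C$, take $f$ from Theorem 5 and $t$ with $tf(x_t)>C\|x_0\|^2$. Discard the pieces $\varphi_k$ of the edges not yet used. This leaves a finite maximum of affine functions on some $E^n$, with the same unique iterates $x_1,\dots,x_t$ and the same values there.

Take a chart of $\mathcal M^n$ centered at $(o,\dots,o)$, and magnify both coordinates and distances by $1/\epsilon$. On bounded sets, the distances converge uniformly to that of $E^n$, and geodesics satisfy $|\ddot x|=O(\epsilon)|\dot x|^2$, where $|\cdot|$ is the Euclidean coordinate norm.

Fix a radius larger than $\max_{k\le t}\|x_k\|$. Let $f_\epsilon=f+\sqrt\epsilon\,|x|^2$ on the closed metric ball of that radius about $0$, and $f_\epsilon=\infty$ elsewhere. The ball is convex by (1). For small $\epsilon$, each affine piece plus $\sqrt\epsilon\,|x|^2$ has nonnegative second derivative along geodesics in the ball. So $f_\epsilon$ is $g$-convex, with minimizer $0$.

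By compactness and uniqueness of the limiting iterates, the first $t$ iterates for $f_\epsilon$ converge to $x_1,\dots,x_t$ as $\epsilon\to0$. The bound therefore fails for small $\epsilon$. It is invariant under rescaling, so it fails on $\mathcal M^n$. ∎

## 4 The Proximal Operator

For lower semicontinuous $g$-convex $f$ bounded below, proximal points exist in proper spaces, Hadamard spaces and reflexive Banach spaces. In general they need not exist. The anchored method needs only a point with a small enough objective value.

**Proposition 3.** *Let $\varepsilon\ge0$. In (4), let $x_t$ be any point with*
$$f(x_t)\le\inf_z\Big\{f(z)+\frac{d^2(y_t,z)}{2\eta_t}\Big\}+\frac{\varepsilon^2\beta_t^2}{2\eta_t}.\tag{10}$$
*Then $f(x_t)-f(z)\le2\big(d^2(x_0,z)+\varepsilon^2\big)/T_t$ for all $z$ and $t\ge1$.*

*Proof.* Use (10) in place of (3) in the proof of Theorem 1. The bound on $\delta_1$ and the recursion (5) then hold with $R^2$ replaced by $2(R^2+\varepsilon^2)$. ∎

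If $\varepsilon>0$ and $f$ is bounded below, a point satisfying (10) always exists.

**Remark 1.** For smooth objectives, one explicit step suffices. On a Busemann convex Finsler manifold, suppose that
$$f(\mathrm{Exp}_yv)\le f(y)+df_y(v)+\tfrac L2\|v\|_y^2\qquad\text{for all }y,v.$$
Let $v_t$ minimize the right side at $y=y_t$, and put $x_t=\mathrm{Exp}_{y_t}v_t$. Convexity gives $f(y)+df_y(v)\le f(\mathrm{Exp}_yv)$, so (10) holds with $\eta_t=1/L$ and $\varepsilon=0$. The error after $t$ gradient evaluations is at most $2LR^2/(t+3)$.

## 5 Conclusion

Over Hadamard manifolds, the plain proximal iteration is exactly minimax optimal, with error $R^2/(4\eta t)$. Over conical spaces it slows down to $t^{-1/3}$, and anchoring restores the bound of Shu et al. without any inner product.

We have not determined the minimax constant over conical spaces. For deterministic methods, it lies asymptotically between $1/e$ and $1$. The stochastic setting of [1] is also not treated here.
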